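\documentclass{article}
\usepackage[left=3.2cm,right=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thr}{Theorem}[section]
\newtheorem{prop}[thr]{Proposition}
\newtheorem{lem}[thr]{Lemma}
\newtheorem{cor}[thr]{Corollary}
\newtheorem*{ass}{Assumption (A)}
\theoremstyle{remark}
\newtheorem{rmk}[thr]{Remark}
\theoremstyle{definition}
\newtheorem{df}[thr]{Definition}
\newtheorem{exe}[thr]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\W}{\mathcal W}
\renewcommand{\P}{\mathcal P}
\renewcommand{\d}{\,\mathrm d}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{$L^\infty$ estimates for repulsive optimal plans\\ below the Coulomb exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

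\begin{document}
\maketitle

\begin{abstract}
For a repulsive transport problem with $N$ marginals, an $L^\infty$ estimate is a lower bound on the distance between the points of an optimal configuration. The largest distance that a plan can keep is determined, up to a factor $2$, by the concentration of the marginal. We show that for every Riesz cost $|x-y|^{-s}$ on $\R^d$ with $0<s<d-2$ the optimal plans can miss this distance by a power of $N$, and that the best exponent valid in all dimensions is $1/(2s)$. We then prove that nothing is lost for a density bounded above and below on a $C^2$ domain. In that case every configuration of every optimal plan is separated at the scale $N^{-1/d}$, up to the boundary, and lies at $\W_\infty$ distance $O(N^{-1/d})$ from the marginal.
\end{abstract}

\section{Description of the problem and of the results}

Let $\rho\in\P(\R^d)$ and $N\ge2$, and let $\Pi(\rho)$ be the set of probability measures on $(\R^d)^N$ whose marginals are all equal to $\rho$. For $s>0$ and a configuration $X=(x_1,\dots,x_N)$ put
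\[
g(x)=|x|^{-s},\qquad c(X)=\sum_{i<j}g(x_i-x_j),\qquad
\C(\rho)=\min_{\lambda\in\Pi(\rho)}\int c\d\lambda .
\]
An \emph{optimal plan} is a minimizer of this problem. There is also a supremal problem, in which one minimizes the largest interaction $g(x_i-x_j)$ occurring in the plan. This amounts to maximizing the first of the following quantities.

\begin{df}
The separation of $\lambda\in\Pi(\rho)$, the concentration of $\rho$ and its critical radius are
\begin{gather*}
\sep(\lambda)=\lambda\text{-}\operatorname{ess\,inf}\ \min_{i\ne j}|x_i-x_j|,\\
\kappa_\rho(r)=\sup_x\rho(\overline B(x,r)),\qquad r_\rho=\sup\{r:N\kappa_\rho(r)\le1\}.
\end{gather*}
\end{df}

By \cite[Theorem 4.1]{CDS}, if $N\kappa_\rho(r)\le1$ then some plan has $\sep(\lambda)\ge r$. By \cite[Lemma 2.9]{DP}, if $N\kappa_\rho(r)>1$ then every plan has $\sep(\lambda)\le2r$. Hence, for every $N$,
\begin{equation}\label{best}
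r_\rho\le\sup_{\lambda\in\Pi(\rho)}\sep(\lambda)\le2r_\rho .
\end{equation}
De Pascale and Pinheiro \cite{DP} build on these facts to control a supremal transport cost by $\C(\rho)$. We study the reverse inequality for the plans themselves: is an optimal plan almost optimal for the supremal problem? Allowing a safety margin $\theta>0$, the question is whether optimal plans satisfy
\begin{equation}\label{question}
N\kappa_\rho(r)\le\theta\quad\Longrightarrow\quad\sep(\lambda)\ge C^{-1}r,
\end{equation}
with $C$ independent of $N$ and $\rho$.

We consider the whole range $0<s<d-2$, where $g$ satisfies no maximum principle. We prove that \eqref{question} fails by a power of $N$, however small $\theta$ is, and that the loss is never worse than $N^{-1/(2s)}$. We also prove that there is no loss for a density bounded above and below on a $C^2$ domain.

\begin{exe}
For the cost $1/|x-y|$ on $\R^4$ and $\theta=1/8$, optimal plans always satisfy $\sep(\lambda)\ge C^{-1}N^{-3/7}r$, and for suitable marginals they all satisfy $\sep(\lambda)\le CN^{-1/6}r$. For the uniform measure on a ball, $\sep(\lambda)$ and $r_\rho$ are both of order $N^{-1/4}$.
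\end{exe}

\subsection{The case of Wasserstein distances}

Bouchitt\'e, Jimenez and Rajesh \cite{BJR} bounded the largest displacement of a $\W_p$-optimal map when the source density is bounded below on a regular domain. Jylh\"a and Rajala \cite{JR} showed that, in a metric space, what matters is the smallest mass of a ball of given radius. In \cite{DP} this role is taken by the largest mass of a ball, that is, by $\kappa_\rho$. Our results show that $\kappa_\rho$ at the critical scale does not control repulsive optimal plans uniformly in $N$, and that hypotheses of the kind used in \cite{BJR} restore the control.

\subsection{The case of repulsive costs}

Buttazzo, Champion and De Pascale \cite[Theorem 2.4]{BCD} proved that optimal plans satisfy $\sep(\lambda)\ge(N^2(N-1)/2)^{-1/s}r$ if $\kappa_\rho(r)<1/(N(N-1)^2)$. Colombo, Di Marino and Stra \cite{CDS} reached the sharp threshold $\kappa_\rho(r)<1/N$, and \cite{DNP} treats moment constraints. These results hold for general decreasing interactions, and their radius degenerates with $N$. For minimal energy points, where no marginal is prescribed, separation of the right order has been derived from the maximum principle \cite{Dah,HRSV}; see \cite{BKMS} for a discussion of the range $s<d-2$. With a prescribed marginal the points also feel a Kantorovich potential, which is unknown and has to be estimated together with them.

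We use several ideas from earlier work. The decomposition of $g$ into positive definite pieces goes back to \cite{FL}, and Bessel kernels are used for this purpose in \cite{HRS}. Induction on scales is the usual route to local laws for Coulomb systems \cite{RS,AS}. The passage from a bounded vector field to a $\W_\infty$ bound follows \cite{ST}. The counterexample rests on a Peierls-type estimate and on a dipole layer, like the one which shifts the potential of a floating Wigner crystal \cite{LL}.

\section{Main theorems}

From now on $0<s<d-2$. We write $\mu_X=\sum_i\delta_{x_i}$, $\mu(f)=\int f\d\mu$ and
\[
\gamma_-=\frac{d-2-s}{2s(d-1)},\qquad \gamma_+=\frac{d-s}{s(2d-s)} .
\]

\begin{thr}\label{thr:loss}
For every $\theta>0$ there is $C=C(d,s,\theta)$ with the following property. For each $N\ge C$ there is $\rho\in\P(\R^d)$ with $N\kappa_\rho(1)\le\theta$ such that every optimal plan satisfies
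\[\sep(\lambda)\le CN^{-\gamma_-}.\]
The measure $\rho$ can be taken uniform on a finite set, or with a smooth compactly supported density.
\end{thr}

\begin{thr}\label{thr:general}
There is $C=C(d,s)$ such that, if $\rho\in\P(\R^d)$ and $N\kappa_\rho(r)\le2^{-s-2}$, every optimal plan satisfies
\[\sep(\lambda)\ge C^{-1}N^{-\gamma_+}r.\]
\end{thr}

A \emph{Kantorovich potential} is a function $v$ such that $\sum_iv(x_i)\le c(X)$ for all $X$ and $N\rho(v)=\C(\rho)$. For absolutely continuous $\rho$ a Lipschitz one exists \cite[Theorems 2.6 and 3.6]{BCD}.

\begin{ass}
The set $\Omega\subset\R^d$ is bounded, open and connected, with $C^2$ boundary. The measure $\rho$ has a measurable density which lies between $\Lambda^{-1}$ and $\Lambda$ on $\Omega$ and vanishes elsewhere.
\end{ass}

\begin{thr}\label{thr:regular}
Assume \textup{(A)}. There is $C=C(d,s,\Omega,\Lambda)$ such that for every $N\ge2$, every optimal plan $\lambda$ and every $X\in\supp\lambda$,
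\[
\min_{i\ne j}|x_i-x_j|\ge C^{-1}N^{-1/d},\qquad
\W_\infty\Big(\frac{\mu_X}{N},\rho\Big)\le CN^{-1/d}.
\]
Moreover, every continuous Kantorovich potential satisfies $\osc_\Omega(v-Ng*\rho)\le CN^{s/d}$.
\end{thr}

\begin{rmk}
We have $0<\gamma_-<\gamma_+<1/(2s)$, and $\gamma_-\to1/(2s)$ as $d\to\infty$. Thus $1/(2s)$ is the smallest exponent for which Theorem \ref{thr:general} holds in every dimension. We do not determine the best exponent for fixed $d$.
\end{rmk}

\begin{rmk}
Under (A), $r_\rho$ is of order $N^{-1/d}$. By \eqref{best}, optimal plans then solve the supremal problem up to a constant factor. The $\W_\infty$ bound says that, for each optimal configuration, $\rho$ splits into $N$ pieces of mass $1/N$, the $i$-th of which lies in $\overline B(x_i,CN^{-1/d})$. On the line a description of this kind follows from the explicit solution in \cite{CDD}. We do not know whether an upper bound on the density alone gives separation of order $N^{-1/d}$.
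\end{rmk}

All three proofs use one decomposition of $g$. Let $K$ be the Bessel kernel with
\[(1-\Delta)^{2d}K=c_K\delta_0,\qquad c_K>0.\]
It is radial, positive and positive definite. It belongs to $H^{2d}\cap C^{2d}$, and its derivatives up to order $2d$ are $O(e^{-3|x|/4})$. Put $K_t=t^{-s}K(\cdot/t)$. By homogeneity we can choose $c_K$ so that
\[
g=g_{<R}+g_{>R},\qquad g_{<R}=\int_0^RK_t\frac{\d t}t,\qquad g_{>R}=\int_R^\infty K_t\frac{\d t}t .
\]
The kernel $g_{>R}$ is positive definite, and
\begin{equation}\label{split}
0\le g_{<R}(x)\le C|x|^{-s}e^{-|x|/(2R)},\qquad 0\le g_{>R}\le g_{>R}(0)=CR^{-s}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thr:general}]
By scaling, $r=1$. Put $\theta=2^{-s-2}$ and $\nu=N\rho$, so that $\nu(B(x,t))\le Ct^d$ for $t\ge1$. The cost $\C(\rho)$ is finite by \eqref{best}. Symmetrizing $\lambda$ does not change $\sep(\lambda)$, so we take it symmetric. Let $\Gamma=\supp\lambda\cap\{c<\infty\}$. Since $c$ is continuous with values in $[0,\infty]$, the usual exchange argument gives, for $X,Y\in\Gamma$ and every $i$,
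\begin{equation}\label{exchange}
\sum_{j\ne i}\big[g(x_i-x_j)+g(y_i-y_j)\big]\le\sum_{j\ne i}\big[g(y_i-x_j)+g(x_i-y_j)\big].
\end{equation}
Indeed, otherwise swapping the $i$-th coordinates of two small equal masses near $X$ and $Y$ would lower the cost.

\emph{Step 1: an energy bound.} Put
\[\|\sigma\|^2=\iint g_{>1}(x-y)\d\sigma(x)\d\sigma(y),\qquad S(X)=\sum_{i\ne j}g_{<1}(x_i-x_j),\]
and let $\chi_X$ be the indicator function of $\bigcup_i\overline B(x_i,1)$. Given $X,Y\in\Gamma$, match their points by repeatedly pairing the closest unmatched $x$ and $y$. Label them so that $x_i$ is paired with $y_i$. For $i\ne j$ we then have $|x_i-y_j|\ge\min(|x_i-y_i|,|x_j-y_j|)$, and therefore
\[\min(|x_i-x_j|,|y_i-y_j|)\le2|x_i-y_j|.\]
Treating $|x_i-y_j|\le1$ and $|x_i-y_j|>1$ separately, we get from \eqref{split}
\[
g_{<1}(x_i-y_j)\le Ce^{-|x_i-y_j|/2}+2^s\big[\chi_Y(x_i)g_{<1}(x_i-x_j)+\chi_X(y_j)g_{<1}(y_i-y_j)\big].
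\]
Sum \eqref{exchange} over $i$ and add the diagonal terms of $g_{>1}$. This gives
\begin{multline*}
\|\mu_X-\mu_Y\|^2+S(X)+S(Y)\le CN+C\sum_{i,j}e^{-|x_i-y_j|/2}\\
+2^{s+1}\sum_{i\ne j}\big[\chi_Y(x_i)g_{<1}(x_i-x_j)+\chi_X(y_j)g_{<1}(y_i-y_j)\big],
\end{multline*}
an inequality which no longer depends on the labels. For each $x$ we have $\int\chi_Y(x)\d\lambda(Y)\le\theta$, and $2^{s+1}\theta=1/2$. Integrating in both $X$ and $Y$ yields $\int S\d\lambda\le CN$. Integrating in $Y$ only, and using $\chi_X\le1$, we then find
\begin{equation}\label{energyXY}
\int\|\mu_X-\mu_Y\|^2\d\lambda(Y)\le CN\qquad\text{for every }X\in\Gamma .
\end{equation}

\emph{Step 2: one exchange.} Fix $X\in\Gamma$, $i\ne j$ and $t\ge1$. Splitting $g$ at scale $t$ in \eqref{exchange}, we obtain
\[
g(x_i-x_j)\le C+g_{<t}*\mu_X(y_i)+g_{<t}*\mu_Y(x_i)+2\|g_{>t}*(\mu_X-\mu_Y)\|_\infty .
\]
Both $g_{>t}$ and $g_{>1}-g_{>t}$ are positive definite. By the Cauchy--Schwarz inequality, the last term is at most $Ct^{-s/2}\|\mu_X-\mu_Y\|$. Integrate over the set of $Y$ with $\chi_Y(x_i)=\chi_X(y_i)=0$, whose probability is at least $1-2\theta\ge1/2$. Since $\int_{|y-x|>1}g_{<t}(x-y)\d\nu(y)\le Ct^{d-s}$ for all $x$, \eqref{energyXY} gives
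\[g(x_i-x_j)\le C\big(t^{d-s}+t^{-s/2}N^{1/2}\big).\]
The choice $t=N^{1/(2d-s)}$ proves the theorem.
\end{proof}

\section{The case of discrete measures}

Here we prove Theorem \ref{thr:loss}. The marginal is uniform on a finite set of \emph{sites}. Most of them form a flat layer with $q$ rigid cheapest states. We push one of these states slightly out of the hyperplane. The rigidity survives, but in that state the potential at a distant point drops so much that it pays to send two particles there together.

\subsection{A rigid layer}

Put $k=d-1$, so that $k\ge2$ and $k>s+1$. Write the points of $\{x_d=0\}$ as $(w,a')\in\mathbb C\times\R^{k-2}$, and let $\partial,\bar\partial$ be the Wirtinger derivatives in $w$. For a finite set $Z$, let $c(Z)$ be the sum of $g$ over its unordered pairs. Fix an even integer $q\ge2/\theta$, and call the $q$-th roots of unity \emph{colours}.

Let $\mathsf e_n$ be the least cost of $n\ge0$ points on the unit circle. The function $(\sin t)^{-s}$ is strictly convex on $(0,\pi)$. Jensen's inequality, applied to the arcs between $j$-th neighbours, shows that only regular polygons attain $\mathsf e_n$. Since $\mathsf e_n/n\to\infty$, the lower convex hull of $(\mathsf e_n)$ has infinitely many vertices. Let $p\ge k+2$ be one of them. There are then $\xi\in\R$ and $c_0>0$ such that every set $Z$ of $pq$-th roots of unity satisfies
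\begin{equation}\label{gap}
c(Z)-\xi\,\#Z\ge\mathsf e_p-\xi p+c_0\mathbf 1_{\{Z\text{ is not a regular $p$-gon}\}} .
\end{equation}

Consider the commuting involutive isometries of $\mathbb C$
\[S_1\omega=(-1)^{p+1}\bar\omega,\qquad S_2\omega=-\bar\omega,\qquad S_i\omega=-\omega\quad(3\le i\le k).\]
They permute the colours. For $n\in\mathbb Z^k$ put
\[S^n=S_1^{n_1}\cdots S_k^{n_k},\qquad a(n)=\big(2(n_1+\mathrm in_2),n_3,\dots,n_k\big).\]

\begin{df}
Let $D\ge4$ and let $R\ge2$ be an integer. For $n\in\{1,\dots,R\}^k$, the \emph{ring} $n$ is the set $Da(n)+\{(w,0):w^{pq}=1\}$. Its \emph{polygon of colour} $\iota$ is $Da(n)+\{(w,0):w^p=S^n\iota\}$. The \emph{layer} is the union of the rings, and $Z_\iota$ is the union of the polygons of colour $\iota$.

Given a subset $Z$ of the layer, a ring \emph{has colour} $\iota$ if its intersection with $Z$ is its polygon of colour $\iota$. It is \emph{defective} if it has no colour. Two rings \emph{agree} if they have the same colour. We let $m(Z)$ be the number of defective rings, and $b(Z)$ the number of pairs $\{n,n'\}$ with $|n-n'|_1=1$ which do not agree.
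\end{df}

Clearly $m\le2b$. Joining $n$ to $n+j$ by translates of one monotone lattice path, we also get
\begin{equation}\label{path}
\#\{n:\text{ the rings $n$ and $n+j$ do not agree}\}\le|j|_1\,b(Z)\qquad(j\ne0).
\end{equation}
Let $\pi^n_\iota$ be the counting measure of the polygon of colour $\iota$ in ring $n$, minus $1/q$ times that of the whole ring. With $\langle\pi,\pi'\rangle=\iint g(x-y)\d\pi(x)\d\pi'(y)$, put
\[
W_{nn'}(\iota,\iota')=\langle\pi^n_\iota,\pi^{n'}_{\iota'}\rangle,\qquad
\widetilde W_{nn'}(\iota,\iota')=W_{nn'}(\iota,\iota')-\tfrac12W_{nn'}(\iota,\iota)-\tfrac12W_{nn'}(\iota',\iota').
\]

\begin{lem}\label{lem:W}
One can fix $p$ so that, for all large $D$, there are $c_1>0$ and $\varepsilon(j)\ge0$, independent of $R$, with $c_1=O(D^{-s-2p})$, $\sum_{j\ne0}|j|_1\varepsilon(j)\le c_1$ and
\[
\widetilde W_{nn'}(\iota,\iota')\ge2c_1\mathbf 1_{\{|n-n'|_1=1\}}-\varepsilon(n-n')\qquad(n\ne n',\ \iota\ne\iota').
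\]
\end{lem}

\begin{proof}
Put $\omega=S^n\iota$, $\omega'=S^{n'}\iota'$ and $a=a(n-n')=(w,a')$. Relative to the centre of its ring, all moments of $\pi^n_\iota$ of degree at most $p$ vanish, except those of $w^p$ and $\bar w^p$, which are $p\omega$ and $p\bar\omega$. With $M=2D^{-s-2p}/((p-1)!)^2$, Taylor's formula gives
\begin{equation}\label{multipole}
W_{nn'}(\iota,\iota')=(-1)^pM\operatorname{Re}\big[\omega\omega'\,\partial^{2p}g(a)+\omega\bar\omega'\,\partial^p\bar\partial^pg(a)\big]+O_p\big((D|a|)^{-s-2p-1}\big).
\end{equation}
Let $A=2^{-s-2p}(s/2)_{2p}$ and $B=p!\,(s/2)_p$, where $(x)_p$ is the rising factorial. By Stirling's formula, $A/B$ is comparable to $p^{-1/2}$. We have
\begin{gather*}
\partial^{2p}g(a)=(s/2)_{2p}\,\bar w^{2p}|a|^{-s-4p},\\
\partial^p\bar\partial^pg(a)=\frac{(-1)^pp!}{\Gamma(s/2)}\int_0^\infty t^{p+s/2-1}L_p(t|w|^2)e^{-t|a|^2}\d t,
\end{gather*}
where $L_p$ is the Laguerre polynomial. Recall that $L_p(0)=1$ and $|L_p(x)|\le e^{x/2}$ for $x\ge0$. Hence
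\begin{equation}\label{derbounds}
|\partial^{2p}g(a)|\le A\Big(\frac4{|a|^2}\Big)^{p+s/2}\mathbf 1_{\{w\ne0\}},\qquad
|\partial^p\bar\partial^pg(a)|\le B\Big(\frac{|w|^2}2+|a'|^2\Big)^{-p-s/2}.
\end{equation}

For $n-n'=\pm e_1,\pm e_2$, the first term in \eqref{multipole} equals $-MA\operatorname{Re}(\bar\iota\iota')$, by the choice of $S_1$ and $S_2$. For $n-n'=\pm e_i$ with $i\ge3$, the second term equals $-MB\operatorname{Re}(\bar\iota\iota')$. When $\iota\ne\iota'$, these main terms contribute to $\widetilde W$ at least
\[2c_1:=M\min(A,B)\big(1-\cos(2\pi/q)\big).\]

For all the other nonzero terms, $|a|^2\ge5$ in the first bound of \eqref{derbounds} and $|w|^2/2+|a'|^2\ge2$ in the second. Let $\varepsilon(j)$ be twice the sum of the bounds for these terms and for the remainder, at $n-n'=j$. Then
\[\sum_{j\ne0}|j|_1\varepsilon(j)\le C(4/5)^pM\max(A,B)+C_pD^{-s-2p-1},\]
with $C$ independent of $p$. This is at most $c_1$ if first $p$ and then $D$ are large.
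\end{proof}

\begin{prop}\label{prop:rigid}
One can fix $D$, independently of $R$, so that the following holds. If $Z$ is a random subset of the layer containing each site with probability $1/q$, then
\[\E\,c(Z)\ge\frac1q\sum_\iota c(Z_\iota)+c_1\E\,b(Z).\]
\end{prop}

\begin{proof}
In this proof constants do not depend on $D$ or $R$. Let $Z^n$ be the part of $Z$ in ring $n$, and $\pi^n$ its counting measure minus the mean of that measure. Up to a constant which is the same for all admissible $Z$,
\begin{equation}\label{twosums}
\E\,c(Z)=\sum_n\E\,c(Z^n)+\E\sum_{\{n,n'\}}\langle\pi^n,\pi^{n'}\rangle .
\end{equation}
Put $h_n(\iota)=\frac12\sum_{n'\ne n}W_{nn'}(\iota,\iota)=O(D^{-s})$. If $Z=Z_\iota$ with $\iota$ uniformly distributed, the two terms in \eqref{twosums} are $R^k\mathsf e_p$ and $\frac1q\sum_{n,\iota}h_n(\iota)$. In general, by \eqref{gap}, the first term is at least $R^k\mathsf e_p+c_0\E\,m$.

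In the second term, consider first the pairs of defective rings, and split $g=g_{<D}+g_{>D}$. By \eqref{split}, the first part contributes $O(D^{-s}m)$. The second part is positive definite, and the missing diagonal terms are $O(D^{-s})$ each. So these pairs contribute at least $-CD^{-s}m$.

A defective ring and a coloured one interact by $O((D|n-n'|)^{-s-p})$, which is summable because $p>k$. Writing $\iota_n$ for the colour of ring $n$, we obtain
\[
\sum_{\{n,n'\}}\langle\pi^n,\pi^{n'}\rangle\ge\sum_{\{n,n'\}\text{ coloured}}\widetilde W_{nn'}(\iota_n,\iota_{n'})+\sum_{n\text{ coloured}}h_n(\iota_n)-CD^{-s}m .
\]
The function $\widetilde W$ vanishes on equal colours. By Lemma \ref{lem:W} and \eqref{path}, the first sum is therefore at least $2c_1(b-2km)-c_1b$.

Ring $n$ has each colour with probability at most $1/q$, and the deficits add up to the probability that it is defective. So the expectation of the second sum is $\frac1q\sum_{n,\iota}h_n(\iota)+O(D^{-s}\E\,m)$. Altogether,
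\[
\E\,c(Z)-\frac1q\sum_\iota c(Z_\iota)\ge(c_0-CD^{-s}-4kc_1)\,\E\,m+c_1\E\,b,
\]
and the first coefficient is positive for large $D$.
\end{proof}

\subsection{A dipole layer and a close pair}

\begin{proof}[Proof of Theorem \ref{thr:loss}]
Constants may now depend on $q$, $p$ and $D$. Let $R$ be the largest integer with $pR^k+2\le N$.

\emph{Step 1: the displacement.} Translate all the sites of $Z_1$ by $-\epsilon e_d$, keeping the same names for all sets. The costs $c(Z_\iota)$ do not change. In a general $Z$, only the pairs with exactly one point in $Z_1$ are affected, each by at most $C\epsilon^2|x-y|^{-s-2}$. Such a pair lies in one defective ring or in two rings which do not agree. By \eqref{path}, $c(Z)$ changes by at most
\[C\epsilon^2b(Z)\sum_{0<|j|_\infty\le R}|j|^{-s-1}\le C\epsilon^2R^{k-s-1}b(Z).\]
We take $\epsilon=c_2R^{-(k-s-1)/2}$ with $c_2>0$ small. Then Proposition \ref{prop:rigid} remains true with $c_1/2$ in place of $c_1$.

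\emph{Step 2: the marginal.} Let $z_1=Re_d$, and let $V$ be the amount by which the translation lowers $\sum_{x\in Z_1}g(z_1-x)$. Each of the $pR^k$ terms drops by an amount comparable to $\epsilon R^{-s-1}$. Hence $V$ is comparable to $R^{(k-s-1)/2}$, which tends to infinity because $s<d-2$. Put
\[\delta=(V/2)^{-1/s},\qquad z_2=z_1+\delta e_1 .\]
Add $q(N-pR^k)-2$ remote sites, so far from each other and from the rest that all the interactions involving them add up to at most $1$. There are now $qN$ sites, and $\rho$ is the uniform probability on them. Apart from the pair $z_1,z_2$, their mutual distances are bounded below independently of $N$. Thus $N\kappa_\rho(r)\le2/q\le\theta$ for a fixed $r>0$.

Let $\psi_i(Z)=\sum_{x\in Z}g(z_i-x)$, and let $\bar\psi_i$ be the average of $\psi_i(Z_\iota)$ over $\iota$ before the translation. At that stage $\psi_i(Z_\iota)-\bar\psi_i=O(R^{k-s-p})$, by the vanishing of the moments. The drop at $z_2$ is $V(1+O(1/R))$. So, after the translation,
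\begin{equation}\label{psi}
\psi_i(Z_\iota)=\bar\psi_i-V\mathbf 1_{\{\iota=1\}}+o(V),\qquad i=1,2 .
\end{equation}

\emph{Step 3: a competitor.} Choose $Z_1\cup\{z_1,z_2\}$ or one of the other $Z_\iota$, each with probability $1/q$. Complete these sets to $N$ points, using each remote site exactly once, and order the points at random. This defines a plan in $\Pi(\rho)$. Put $\C_0=\frac1q\big(\sum_\iota c(Z_\iota)+\bar\psi_1+\bar\psi_2\big)$. By \eqref{psi}, the cost of this plan is
\begin{equation}\label{competitor}
\C_0+\frac{-2V+\delta^{-s}}q+o(V)=\C_0-\frac{3V}{2q}+o(V).
\end{equation}

\emph{Step 4: plans which avoid the pair.} A plan of finite cost gives a random set of $N$ sites containing each site with probability $1/q$. Let $Z$ be its part in the layer.

By \eqref{path}, at most $CR^{k+1}b$ pairs of rings fail to agree, so some ring agrees with all the others except at most $CRb$. Hence there is a colour $\iota(Z)$ which all but $CRb$ rings have. (If that ring is defective, then $R^k\le CRb$ and any colour will do.) A defective ring changes $\psi_i$ by $O(R^{-s})$. A ring of another colour changes it by $O(R^{-s-1})$, since it has the right number of points. Therefore
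\[|\psi_i(Z)-\psi_i(Z_{\iota(Z)})|\le CR^{-s}b(Z).\]
The expected number of rings of colour $1$ is at most $R^k/q$, so that
\[\mathbb P(\iota(Z)=1)\le\frac1q+CR^{1-k}\E\,b .\]

Suppose that the plan never occupies $z_1$ and $z_2$ together. Then the gain $V$ in \eqref{psi} is collected at most once, and only when $\iota(Z)=1$. By Step 1, the cost is at least
\[
\C_0-\frac Vq-o(V)+\Big(\frac{c_1}2-CR^{-s}-CVR^{1-k}\Big)\E\,b .
\]
For large $R$ the bracket is positive, and this exceeds \eqref{competitor}. Every optimal plan therefore has $\sep(\lambda)\le\delta\le CN^{-\gamma_-}$. A dilation makes $r=1$.

\emph{Step 5: smoothing.} Convolving $\rho$ with a mollifier does not increase $\kappa_\rho$. It does not increase $\C(\rho)$ either, since all the points may be translated by the same random vector. By lower semicontinuity, as the mollifier shrinks, every limit of optimal plans is optimal for $\rho$. The condition $\sep\ge2\delta$ passes to weak limits. Hence, for a narrow enough mollifier, no optimal plan satisfies it.
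\end{proof}

\section{A class of probability measures with no loss}

We now prove Theorem \ref{thr:regular}. Dilate by $L=N^{1/d}$, keeping the names $\Omega,\rho,\lambda,v$. The measure $\nu=N\rho$ then has density between $\Lambda^{-1}$ and $\Lambda$ on $\Omega$, and the three estimates have to be proved at scale $1$. The domain has interior and exterior tangent balls of a radius $\varrho$ which is a fixed multiple of $L$.

We write $d_\Omega$ for the signed distance to $\partial\Omega$, positive inside, $A_r$ for the closed $r$-neighbourhood of a set $A$, and $\E$ for integration against $\lambda$. Put
\[\beta=\frac{d-s}2\in\Big(1,\frac d2\Big).\]

\subsection{The local energy estimate}

The function $c(X)-\sum_iv(x_i)$ is nonnegative, lower semicontinuous and zero $\lambda$-almost everywhere. So it vanishes on $\supp\lambda$. For $X\in\supp\lambda$ define
\[
\ell_X=\max_i\Big(\sum_{j\ne i}g(x_i-x_j)-v(x_i)\Big),\qquad \phi_X=g*\mu_X-v-\ell_X .
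\]
Comparing $X$ with the configuration in which a maximizing $x_i$ is moved to $y$ shows that $\phi_X(y)\ge0$. With $\sigma=\mu_X-\nu$, put
\[
w=\E\phi_Y=g*\nu-v-\E\ell_Y\ge0,\qquad u=\phi_X-w=g*\sigma-(\ell_X-\E\ell_Y).
\]
Let $u^i=u-g(\cdot-x_i)$. By the definition of $\ell_X$,
\begin{equation}\label{atpoints}
u^i(x_i)\le-w(x_i).
\end{equation}

\begin{df}
For $X\in\supp\lambda$ set $\sigma_t=K_t*\sigma$, $F_R=u-g_{<R}*\sigma$ and
\[
T_X(z,R)=R^{-d}\int_{\R^d}|u(x)|\Big(1+\frac{|x-z|}R\Big)^{-d-2\beta}\d x .
\]
The quantity on which we shall run the induction is
\[
E(R)=1+\sup\big\{t^{-\beta}T_X(z,t):X\in\supp\lambda,\ z\in\overline\Omega,\ t\ge R\big\}.
\]
A \emph{bump at} $(z,R)$ is a function $f\in C^d$ with $|\nabla^jf(x)|\le R^{-j}(1+|x-z|/R)^{-2d}$ for $0\le j\le d$.
\end{df}

Since $t^dT_X(z,t)$ increases with $t$,
\begin{equation}\label{doubling}
E(R)\le(R'/R)^{d+\beta}E(R')\qquad(R\le R').
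\end{equation}

\begin{lem}\label{lem:bump}
If $f$ is a bump at $(z,R)$, then $|\sigma(f)|\le CR^sT_X(z,R)$. Moreover, $|\nabla^jF_R(z)|\le CR^{-j}T_X(z,R)$ for all $z\in\R^d$ and $0\le j\le d$.
\end{lem}

\begin{proof}
By scaling, take $R=1$. Let $P$ be the multiple of $(-\Delta)^\beta$ with $Pg=\delta_0$. Its kernel is a homogeneous distribution of degree $-d-2\beta$, smooth away from the origin and of order at most $d$. Hence $|Pf(x)|\le C(1+|x-z|)^{-d-2\beta}$. Since $\int Pf=0$ and $f=g*Pf$, we have $\sigma(f)=\int u\,Pf$, which gives the first bound.

Next, let $\zeta=Pg_{>1}=\delta_0-Pg_{<1}$. The first expression shows that $\zeta\in C^d$. The second shows that $\int\zeta=1$ and that $\nabla^j\zeta=O(|x|^{-d-2\beta})$ at infinity for $j\le d$. As $g*\zeta=g_{>1}$, we get $F_1=\zeta*u$, and the second bound follows.
\end{proof}

For $z\in\overline\Omega$ and $R\ge1$ we use the weight
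\[\eta(x)=\exp\big(-\alpha\sqrt{1+|x-z|^2/R^2}\big),\]
where $\alpha=\alpha(d)\le1/4$ is fixed in the next proof. Put
\[
\mathcal D_X=\sum_{i\ne j}\eta(x_i)g_{<1}(x_i-x_j)+\int_1^Rt^{-2\beta}\int_{\R^d}\eta\sum_{j=0}^{2d}|t^j\nabla^j\sigma_t|^2\d x\,\frac{\d t}t .
\]

\begin{prop}\label{prop:energy}
For every $X\in\supp\lambda$,
\[\mathcal D_X+\mu_X(\eta)+\int_\Omega\eta|u|\le CR^dE(R)^2.\]
For $\eta\equiv1$ and $R=\infty$, the left-hand side is at most $CN$.
\end{prop}

\begin{proof}
We estimate $I_X=\sum_i\eta(x_i)u^i(x_i)-\nu(\eta u)$ from both sides.

\emph{Lower bound.} Split $g$ at the scales $1$ and $R$. We have $\eta(y)\le e^{|x-y|/4}\eta(x)$, and $\nu$ has bounded density. So by \eqref{split} the terms in which $g_{<1}$ couples $\mu_X$ with $\nu$ are $O(\mu_X(\eta))$. The same is true of the missing diagonal terms of $g_{>1}$. Thus
\begin{equation}\label{Ilower}
I_X\ge\sum_{i\ne j}\eta(x_i)g_{<1}(x_i-x_j)+\int_1^R\sigma(\eta\sigma_t)\frac{\d t}t+\sigma(\eta F_R)-C\mu_X(\eta).
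\end{equation}

The function $\sigma_t$ lies in $H^{2d}$ and solves $(1-t^2\Delta)^{2d}\sigma_t=c_Kt^{2\beta}\sigma$. For $t\le R$ and $1\le j\le2d$ we have $t^j|\nabla^j\eta|\le C\alpha\eta$. By the Leibniz rule,
\[
c_Kt^{2\beta}\sigma(\eta\sigma_t)=\sum_{j=0}^{2d}\binom{2d}jt^{2j}\int\nabla^j(\eta\sigma_t)\cdot\nabla^j\sigma_t\ge(1-C\alpha)\int\eta\sum_{j=0}^{2d}|t^j\nabla^j\sigma_t|^2 .
\]
We fix $\alpha$ so that $C\alpha\le1/2$.

Next, $T_X(x,R)\le(1+|x-z|/R)^{d+2\beta}T_X(z,R)$. By Lemma \ref{lem:bump}, both $\eta/C$ and $\eta F_R/(CR^\beta E(R))$ are bumps at $(z,R)$. The same lemma and $s+2\beta=d$ give
\[|\sigma(\eta F_R)|\le CR^dE(R)^2,\qquad\mu_X(\eta)\le\nu(\eta)+|\sigma(\eta)|\le CR^dE(R).\]
Hence, for all $X\in\supp\lambda$,
\[I_X\ge C^{-1}\mathcal D_X-M,\qquad M=CR^dE(R)^2.\]
If $\eta\equiv1$ and $R=\infty$, then $F_R$ is constant and $\sigma(F_R)=0$, so this holds with $M=CN$.

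\emph{Upper bound.} By \eqref{atpoints}, $I_X\le-\mu_X(\eta w)-\nu(\eta\phi_X)+\nu(\eta w)$. Therefore
\begin{equation}\label{closing}
C^{-1}\mathcal D_X+\mu_X(\eta w)+\nu(\eta\phi_X)\le M+\nu(\eta w).
\end{equation}
The marginal constraint gives $\E\mu_X(\eta w)=\E\nu(\eta\phi_X)=\nu(\eta w)$. Averaging \eqref{closing}, we find $\nu(\eta w)\le M$. The left-hand side of \eqref{closing} is then at most $2M$ for \emph{each} $X$. We conclude since $|u|\le\phi_X+w$.
\end{proof}

\begin{cor}\label{cor:start}
$E(L)\le C$.
\end{cor}

\begin{proof}
Write $g*\sigma=g_{<1}*\sigma+\int_1^L\sigma_t\frac{\d t}t+\int_L^\infty\sigma_t\frac{\d t}t$. The first term has $L^1$ norm at most $CN$. For the others we use the case $\eta\equiv1$ of Proposition \ref{prop:energy} and the Cauchy--Schwarz inequality in $t$. The second term has $L^2$ norm at most $CL^\beta N^{1/2}$. By Sobolev's inequality, $\|\sigma_t\|_\infty^2\le Ct^{-d}\sum_{j\le2d}\|t^j\nabla^j\sigma_t\|_2^2$, so the third term is bounded by $CL^{\beta-d/2}N^{1/2}=CL^\beta$.

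Thus $|g*\sigma|$ has mean at most $CL^\beta$ on every ball of radius at least $L$. Since $\int_\Omega|u|\le CN$, the constant $u-g*\sigma$ is $O(L^\beta)$ as well. Hence $T_X(z,t)\le CL^\beta$ for $t\ge L$.
\end{proof}

\subsection{The estimate at the boundary}

Proposition \ref{prop:energy} controls $u$ inside $\Omega$, whereas $E$ also involves its values outside. We treat first a thin layer along $\partial\Omega$, and then the points beyond it.

\begin{lem}\label{lem:layer}
Let $1\le R\le\varrho$ and $E=E(R)$. For $z\in\partial\Omega$, $t\ge R$ and $1\le\tau\le t$,
\[
t^{-d}\int_{(\Omega_\tau\setminus\Omega)\cap B(z,t)}|u|\le C\frac RtE^2+C\Big(\frac\tau t\Big)^{1/2}\tau^\beta E .
\]
\end{lem}

\begin{proof}
If $\tau\ge R$, cover the region by $C(t/\tau)^{d-1}$ balls of radius $3\tau$ centred on $\partial\Omega$. Each contributes at most $C\tau^{d+\beta}E$, which is enough.

Let $\tau<R$, and let $B$ be a ball of radius $3\tau$ centred on $\partial\Omega$. The set $B\cap\Omega$ contains a ball of radius $\tau$. Approximating $F_\tau$ by a polynomial of degree less than $d$, we get the Poincar\'e inequality
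\[\int_B|F_\tau|\le C\int_{B\cap\Omega}|F_\tau|+C\tau^d\int_B|\nabla^dF_\tau|.\]
With $G=|F_1-F_\tau|+\tau^d|\nabla^dF_\tau|$, it follows that
\begin{equation}\label{poincare}
\int_B|u|\le C\int_{B\cap\Omega}|u|+C\int_B\big(|g_{<1}*\sigma|+G\big).
\end{equation}
Moreover,
\[
G\le\int_1^\tau|\sigma_a|\frac{\d a}a+\int_\tau^R\Big(\frac\tau a\Big)^d|a^d\nabla^d\sigma_a|\frac{\d a}a+\tau^d|\nabla^dF_R| .
\]
Let $z'\in\partial\Omega$ and $B'=B(z',10R)$. Since $0<\beta<d$, Proposition \ref{prop:energy} and Lemma \ref{lem:bump} give
\[\|G\|_{L^2(B')}\le C\tau^\beta R^{d/2}E,\qquad\int_{B'\cap\Omega}|u|+\int_{B'}|g_{<1}*\sigma|\le CR^dE^2 .\]

Cover $(\Omega_\tau\setminus\Omega)\cap B(z',3R)$ by balls $B\subset B'$ as above, with bounded overlap. Their union has measure at most $C\tau R^{d-1}$. Summing \eqref{poincare} and applying the Cauchy--Schwarz inequality to $G$, we bound the integral of $|u|$ over this set by
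\[CR^d\big(E^2+(\tau/R)^{1/2}\tau^\beta E\big).\]
The region in the statement is covered by $C(t/R)^{d-1}$ such sets.
\end{proof}

The next lemma replaces the maximum principle. For $\beta>1$ the Poisson kernel of a ball is not a measure, but its average over a suitable family of balls is a bounded function.

\begin{lem}\label{lem:poisson}
Let $x\notin\overline\Omega$ with $h=\dist(x,\Omega)\le\varrho/6$, and take the nearest point of $\partial\Omega$ as the origin. Let $0<r\le h/4$ and $\tau(y)=r+|y|^2/\varrho$. Then
\[
|u(x)|\le Ch^\beta\int_{\{d_\Omega\ge-2\tau\}}\frac{|u(y)|}{\max\{\tau(y),d_\Omega(y)\}^\beta\,(h+|y|)^d}\d y .
\]
\end{lem}

\begin{proof}
Write $x=h\mathbf n$. For $0\le a\le1$ put
\[Q_a(y)=\frac{|y|^2}{2\varrho}-y\cdot\mathbf n+a\tau(y).\]
The two tangent balls at the origin give $\varrho-|y+\varrho\mathbf n|\le d_\Omega(y)\le|y-\varrho\mathbf n|-\varrho$, and therefore
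\begin{equation}\label{geometry}
Q_0-\tau\le d_\Omega\le Q_0 .
\end{equation}
Also $-h\le Q_a(x)\le-h/2$. Thus, for $a>0$, the set $\{Q_a<0\}$ is a ball which contains $x$ and whose closure misses $\overline\Omega$. Since $|\nabla Q_a|\le2$ on $B(0,2h)$, we have $|x-y|\ge C^{-1}(h+|y|)$ outside this ball.

Regard $\beta$ as a variable for a moment. For $0<\beta<1$, M.~Riesz's balayage formula (see \cite{Lan,Buc}) states that the function
\[
p_a(y)=\frac{\Gamma(d/2)}{\pi^{d/2}\Gamma(\beta)\Gamma(1-\beta)}\,\frac{|Q_a(x)|^\beta}{Q_a(y)^\beta}\,\frac{\mathbf 1_{\{Q_a(y)>0\}}}{|x-y|^d}
\]
satisfies, for every $\xi$ outside the closed ball,
\begin{equation}\label{riesz}
\int p_a=1,\qquad\int p_a(y)|y-\xi|^{2\beta-d}\d y=|x-\xi|^{2\beta-d}.
\end{equation}
Fix $\chi\in C_c^\infty(0,1)$ with integral $1$, and let $\Psi=\int\chi(a)p_a\d a$. Integrating by parts $d$ times in $a$,
\[
\Psi(y)=\frac{(-1)^d\,\Gamma(d/2)}{\pi^{d/2}\Gamma(\beta)\Gamma(d+1-\beta)}\,\frac1{|x-y|^d\tau(y)^d}\int_0^1Q_a(y)_+^{d-\beta}\,\partial_a^d\big(\chi(a)|Q_a(x)|^\beta\big)\d a .
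\]
This expression is holomorphic in the strip $0<\operatorname{Re}\beta<d/2$, and it vanishes unless $Q_0(y)\ge-\tau(y)$. Where $Q_0(y)\le\tau(y)$ we estimate it directly, using $\tau(x)\le h$. Elsewhere we first undo the integrations by parts. We find
\[
|\Psi(y)|\le C\Big(\frac h{\max\{\tau(y),Q_0(y)\}}\Big)^{\operatorname{Re}\beta}(h+|y|)^{-d},
\]
locally uniformly in the strip.

By analytic continuation, $\Psi$ satisfies \eqref{riesz} for all $\xi\in\overline\Omega$ throughout the strip, and in particular at $\beta=(d-s)/2$. Since $u$ is a constant plus the potential of a measure carried by $\overline\Omega$, we get $u(x)=\int\Psi u$. The lemma follows from \eqref{geometry}.
\end{proof}

\begin{prop}\label{prop:E}
$E(1)\le C$.
\end{prop}

\begin{proof}
Let $0<4\delta\le\epsilon\le1/2$ be chosen below. Suppose that $1/\delta\le R\le\delta\varrho$, and write $E=E(R)$. This number is finite by \eqref{doubling} and Corollary \ref{cor:start}.

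\emph{Step 1: exterior points.} Let $\epsilon R\le h=\dist(x,\Omega)\le\varrho/6$, and apply Lemma \ref{lem:poisson} with $r=\delta R$. Split the integral into the ball $\{|y|<R\}$ and the annuli $\{t/2\le|y|<t\}$ with $t=2R,4R,\dots$. On the piece of outer radius $t$ we have $h+|y|\ge\epsilon t$ and $\tau_t/4\le\tau(y)\le\tau_t$, where $\tau_t=r+t^2/\varrho$.

Suppose first that $t\le\delta\varrho$. Tile $\R^d$ by cubes of side $R$. For each $j\ge0$, at most $C(t/R)^{d-1}$ cubes meet $B(0,t)\cap\{jR\le d_\Omega<(j+1)R\}$. By Proposition \ref{prop:energy} and $\beta>1$,
\[
t^{-d}\int_{\Omega\cap B(0,t)}\frac{|u|}{\max\{r,d_\Omega\}^\beta}\le C\frac RtE^2\Big(r^{-\beta}+\sum_{j\ge1}(jR)^{-\beta}\Big)\le C\frac Rtr^{-\beta}E^2 .
\]
Outside $\Omega$ we use Lemma \ref{lem:layer} with thickness $2\tau_t\in[1,t]$. So this piece contributes at most
\[C\epsilon^{-d}h^\beta\Big(\frac Rtr^{-\beta}E^2+\Big(\frac{\tau_t}t\Big)^{1/2}E\Big).\]
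Since $\tau_t/t=\delta R/t+t/\varrho$, the square roots add up to at most $C\delta^{1/2}$.

A piece with $t>\delta\varrho$ contributes at most $Ch^\beta(\varrho/t)^\beta E(\delta\varrho)$. By \eqref{doubling} and Corollary \ref{cor:start}, these pieces add up to at most $C_\delta h^\beta$. Hence
\[
|u(x)|\le h^\beta H,\qquad H=C\epsilon^{-d}\big(\delta^{1/2}E+(\delta R)^{-\beta}E^2\big)+C_\delta .
\]

\emph{Step 2: a closed inequality.} Let $z\in\overline\Omega$ and $R\le t\le\varrho/6$. Split $B(z,t)$ into its parts in $\Omega$, in $\Omega_{\epsilon R}\setminus\Omega$ and outside $\Omega_{\epsilon R}$. Proposition \ref{prop:energy}, Lemma \ref{lem:layer} and Step 1 give
\[
t^{-d-\beta}\int_{B(z,t)}|u|\le C\big(1+R^{-\beta}E^2+\epsilon^\beta E+H\big).
\]
For $t>\varrho/6$ this holds by \eqref{doubling} and Corollary \ref{cor:start}. Summing over dyadic annuli, we get the same bound for $t^{-\beta}T_X(z,t)$, and hence for $E$.

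Choose first $\epsilon$ and then $\delta$ so that the terms linear in $E$ add up to at most $E/2$. Then
\begin{equation}\label{recursion}
E(R)\le C_1\big(1+R^{-\beta}E(R)^2\big).
\end{equation}
Since $E(R)\le C_\delta$ for $R\ge\delta\varrho$, we can enlarge $C_1$ so that \eqref{recursion} holds for all $R\ge1/\delta$.

\emph{Step 3: induction.} Take $R_0\ge1/\delta$ with $R_0^\beta\ge(2^{d+\beta+1}C_1)^2$. If $R\ge R_0$ and $E(2R)\le2C_1$, then \eqref{doubling} and \eqref{recursion} give $E(R)\le2C_1$. We may assume $C_1\ge E(L)$, so the bound holds for $R\ge L$. By downward induction $E(R_0)\le2C_1$. The number $R_0$ does not depend on $N$, and \eqref{doubling} concludes the proof.
\end{proof}

\subsection{Separation and the $\W_\infty$ estimate}

\begin{proof}[Proof of Theorem \ref{thr:regular}]
\emph{Separation.} By Proposition \ref{prop:E} and Proposition \ref{prop:energy} with $R=1$ and $z=x_i$, we have $g_{<1}(x_i-x_j)\le C$. By \eqref{split}, $|x_i-x_j|\ge C^{-1}$.

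\emph{The potential.} By \eqref{atpoints} and Lemma \ref{lem:bump},
\[0\le w(x_i)\le-u^i(x_i)\le g_{<1}*\nu(x_i)+|F_1(x_i)|\le C .\]
Every point of $\overline\Omega$ is a coordinate of some $X\in\supp\lambda$. Hence $\osc_\Omega(v-g*\nu)\le C$.

\emph{The $\W_\infty$ bound.} We may assume that $L$ is large, since otherwise $\Omega$ has bounded diameter. Let $\varphi$ be an even mollifier supported in $B(0,1)$, let $\Phi$ be the fundamental solution of $\Delta$, and put $J=\nabla\Phi*\varphi*\sigma$. Then $\operatorname{div}J=\varphi*\sigma$.

A dyadic partition of unity gives $\nabla\Phi*\varphi=\sum_{i\ge0}2^{-i(d-1)}f_i$, where $f_i$ is supported in $B(0,2^{i+1})$ and $|\nabla^jf_i|\le C2^{-ij}$ for $j\le d$. A translate of $f_i$ either vanishes on $\overline\Omega$ or is $C$ times a bump at $(z,2^i)$ for some $z\in\overline\Omega$. By Lemma \ref{lem:bump} and Proposition \ref{prop:E},
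\[\|J\|_\infty\le C\sum_{i\ge0}2^{i(1-d+s+\beta)}=C\sum_{i\ge0}2^{i(1-\beta)}\le C .\]

The sets $L^{-1}\Omega_1$ are connected and uniformly Lipschitz. By the Poincar\'e inequality and the extension theorem, a Lipschitz function $f$ coincides on $\Omega_1$, up to a constant, with a compactly supported function whose gradient has $L^1$ norm at most $C\int_{\Omega_1}|\nabla f|$. This bound is invariant under dilations. Since $\varphi*\sigma$ has mean zero and is supported in $\Omega_1$, we obtain
\begin{equation}\label{flux}
|\sigma(\varphi*f)|\le C\int_{\Omega_1}|\nabla f| .
\end{equation}

By Strassen's theorem \cite{Str}, it is enough to find a constant $r$ such that $\mu_X(A)\le\nu(A_{6r})$ for every nonempty $A\subset\{x_1,\dots,x_N\}$. Let $2\le r\le\varrho$ and $G=\{y\in\overline\Omega:\dist(y,A)\ge3r\}$. If $G$ is empty there is nothing to prove. Otherwise put
\[f=\min\big\{1,(\dist(\cdot,G)/r-1)_+\big\},\qquad U=A_{6r}\cap G_{r/2}.\]
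The function $\varphi*f$ equals $1$ on $A$ and vanishes on $G_{r/2}$. Hence
\[\mu_X(A)\le\mu_X(\varphi*f),\qquad\nu(\varphi*f)\le\nu(A_{6r})-\nu(U).\]

Let $\Sigma=\{y\in\Omega_1:r\le\dist(y,G)\le2r\}$, and take $y\in\Sigma$. A nearest point to $y$ in $\overline\Omega$ is not in $G$, so $\dist(y,A)\le3r+1$. If $y'$ is a nearest point to $y$ in $G$, then $B(y',r/2)\subset U\cap B(y,3r)$. Thus $\nu(U\cap B(y,3r))\ge C^{-1}r^d$, and integrating over $y\in\Sigma$ gives $|\Sigma|\le C\nu(U)$.

Finally, $|\nabla f|\le r^{-1}\mathbf 1_\Sigma$ on $\Omega_1$. By \eqref{flux},
\[\mu_X(A)\le\nu(A_{6r})-\nu(U)+\frac Cr\nu(U)\le\nu(A_{6r})\]
as soon as $r\ge C$. Undoing the dilation gives the three estimates of the theorem.
\end{proof}

\end{document}
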